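\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\inst}{\mathbb{P}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\Wone}{\textbf{W}[1]}
\newcommand{\nuFPT}{\textbf{nu-FPT}}
\newcommand{\CBP}{\textsc{Cost-Bounded Planning}}

\title{A Parameterized Dichotomy for Cost-Bounded Planning\\
over Subgraph-Closed Classes of Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterized complexity of finding short plans is known under the standard
syntactical restrictions on actions. We study the corresponding structural
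question: which causal graphs make short plans easy to find? We answer it for
every subgraph-closed class of digraphs and every fixed domain size, when actions
have positive integer costs and the parameter is the bound on the plan cost. The
answer depends on two invariants of the class, its \emph{fork width} and its
\emph{load}. If both are finite, the problem is non-uniformly fixed-parameter
tractable. Otherwise it is \Wone-hard under non-uniform reductions. No bound on
the number of preconditions or effects is assumed. For polyforests, and for
classes in which the non-source vertices have bounded out-degree, the criterion
is purely graph-theoretic, and the dichotomy also holds for unit costs, that is,
for the parameter plan length.
\end{abstract}

\section{Introduction}

In a planning problem we look for a sequence of actions that leads from a given
state to a state satisfying a goal. The problem is \textbf{PSPACE}-complete
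already for two-valued variables~\cite{Bylander}, and tractable cases have been
sought along two lines. \emph{Syntactical} restrictions limit the form of the
actions. \emph{Structural} restrictions limit the \emph{causal graph}, which has
an arc from $u$ to $v$ when some action that affects the variable $v$ also
mentions the variable~$u$.

B\"ackstr\"om, Jonsson, Ordyniak and Szeider~\cite{BJOS} classified the standard
syntactical restrictions with the plan length as parameter. Most of these
restrictions leave the problem \Wone-hard. In their closing discussion they point
to causal graphs, and in particular to a theorem of Chen and
Gim\'enez~\cite{CG}: unless $\Wone\subseteq\nuFPT$, plan existence over a class of
causal graphs is solvable in polynomial time exactly when the components of the
graphs have bounded size. That theorem, like its refinement by B\"ackstr\"om and
Jonsson~\cite{BJ}, allows arbitrarily large domains.

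For propositional planning, and for any fixed domain size, the picture is
different. Polytrees are \textbf{NP}-hard with two-valued variables~\cite{GJ}, but
polytrees of bounded depth are tractable~\cite{BJO19}, as are acyclic graphs of
bounded up-depth or down-depth~\cite{BJO18}. Other algorithms combine the
treewidth of the causal graph with a bound on the number of changes of each
variable~\cite{BD}, or use a small backdoor into a simple causal
graph~\cite{KOP}. Kronegger, Pfandler and Pichler~\cite{KPP} classify
combinations of the plan length with other numerical parameters. Each of these
results concerns particular graph classes or measures. To our knowledge, the
boundary of fixed-parameter tractability over classes of causal graphs has not
been determined for any fixed domain size.

\subsection*{Our results}

We determine this boundary for all classes closed under taking subgraphs. Actions
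have positive integer costs and the parameter is the cost bound, as in
Aghighi and B\"ackstr\"om~\cite{AB}. The problem studied in~\cite{BJOS} is the
case of unit costs.

A variable with many in-neighbors can have many actions, and these can store an
arbitrary table. Many tables can be joined in two ways. They can belong to
different variables that have many common ancestors; the \emph{fork width} of a
class is the largest treewidth of such a join. They can also belong to a single
variable, or a set of jointly affected variables, on which a cheapest plan must
use many different actions; this is measured by the \emph{load}. Our main result
(Theorem~\ref{thm:main}) is that there is no other source of hardness.

\begin{quote}
Fix the domain size and a subgraph-closed class of causal graphs. If the class has
finite fork width and finite load, then cost-bounded planning is non-uniformly
fixed-parameter tractable. Otherwise it is \Wone-hard under non-uniform
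reductions.
\end{quote}

The two cases exclude each other under the assumption used by Chen and Gim\'enez.
The boundary cuts across the usual notions of sparsity: some classes of forests
are hard, while some tractable classes contain subdivisions of all cliques
(Table~\ref{tab}). The main work is the algorithm. It has to find the relevant
variables of large in-degree, although their identity depends on the choice of
actions, and it has to respect preconditions on arbitrarily many variables.

The load is defined through planning instances on finite graphs. For polyforests,
and for classes whose non-source vertices have bounded out-degree, we show that it
is finite exactly when a single tree of a simple form, a \emph{broom}, is
excluded. For these classes the dichotomy also holds with unit costs
(Theorem~\ref{thm:explicit}). For general classes, the algorithm and the hardness
result for fork width apply to unit costs, but the hardness result for load uses
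costs.

\begin{table}[tb]
\centering
\begin{tabular}{llll}
\toprule
causal graphs & fork width & load & complexity\\
\midrule
in-degree $\le c$, except for at most $c$ sinks & finite & finite & in \nuFPT\\
polyforests excluding some broom & $0$ & finite & in \nuFPT\\
two-layer digraphs of treewidth $\le c$ & finite & finite & in \nuFPT\\
\midrule
subgraphs of brooms & $0$ & $\infty$ & \Wone-hard\\
subgraphs of two-way stars & $0$ & $\infty$ & \Wone-hard\\
planar two-layer digraphs & $\infty$ & finite & \Wone-hard\\
\bottomrule
\end{tabular}
\caption{Examples of the classification, for fixed $c$ and a fixed domain size of
at least two. In a two-layer digraph every vertex is a source or a sink. All
entries hold both for unit costs and for positive integer costs.}
\label{tab}
\end{table}

\subsection*{Outline}

Sections~\ref{sec:pc} and~\ref{sec:plan} contain the definitions and the tools we
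use. Section~\ref{sec:hard} proves the hardness results and Section~\ref{sec:fpt}
gives the algorithm. Section~\ref{sec:sum} derives the dichotomy and its explicit
forms, and Section~\ref{sec:disc} lists open questions.

\section{Parameterized Complexity}\label{sec:pc}

See~\cite{FG} for background. A parameterized problem is \emph{non-uniformly
fixed-parameter tractable}, or in \nuFPT, if there are a function $f$ and a
constant $c$ such that, for every $k$, some algorithm solves the instances with
parameter $k$ and size $N$ in time $f(k)N^c$. A \emph{non-uniform reduction}
likewise consists of one algorithm for each $k$, running in time $f(k)N^c$, that
produces an equivalent instance whose parameter is at most $f(k)$. Hardness always
refers to such reductions. A \Wone-hard problem is thus not in \nuFPT\ unless
$\Wone\subseteq\nuFPT$. We reduce from the following \Wone-complete
problem~\cite{Pietrzak}.

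\begin{quote}
\textsc{Multicolored Clique}\\
\emph{Instance:} A graph whose vertices are partitioned into sets
$V_1,\dots,V_q$, where $q\ge2$.\\
\emph{Parameter:} $q$.\\
\emph{Question:} Is there a clique with one vertex in each $V_i$?
\end{quote}

We use four standard results.

\begin{proposition}[\cite{RS5}]\label{pro:grid}
For every $q$, each graph of sufficiently large treewidth has the $q\times q$ grid
as a minor.
\end{proposition}

\begin{proposition}[\cite{RS2}]\label{pro:sep}
A graph of treewidth at most $w$ with nonnegative vertex weights has a set of at
most $w+1$ vertices whose removal leaves no component with more than half of the
total weight.
\end{proposition}

\begin{proposition}[Sunflower Lemma~\cite{ER}]\label{pro:sun}
Among more than $p!\,(z-1)^p$ distinct sets of size $p$ there are $z$ sets whose
pairwise intersections are all equal.
\end{proposition}

\begin{proposition}[Color coding~\cite{AYZ}]\label{pro:hash}
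Given a set $V$ and integers $z$ and $m$, one can compute in time
$f(z,m)|V|^{O(1)}$ a family of maps $V\to\{0,\dots,m\}$ such that every map from a
subset of $V$ of size at most $z$ to $\{0,\dots,m\}$ extends to a member of the
family.
\end{proposition}

The last statement follows by composing a perfect family of hash functions
$V\to\{1,\dots,z\}$ with all maps $\{1,\dots,z\}\to\{0,\dots,m\}$.

\section{Planning Framework}\label{sec:plan}

An \emph{instance} $\inst=\langle V,D,A,I,G\rangle$ has a set $V$ of variables, a
finite domain $D$, a set $A$ of actions, an initial state $I\in D^V$ and a goal
$G\in(D\cup\{\und\})^V$, where $\und$ means undefined. An action $a$ is a pair of
partial states $\pre(a),\eff(a)\in(D\cup\{\und\})^V$ and has a positive integer
cost. It can be applied in any state that agrees with the defined entries of
$\pre(a)$, and it overwrites the state with the defined entries of $\eff(a)$. A
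\emph{plan} is a sequence of actions that can be applied from $I$ and ends in a
state that agrees with the defined entries of $G$. Its cost is the sum of the
costs of its actions.

An action $a$ \emph{affects} $v$ if $\eff(a)[v]\ne\und$. It \emph{mentions} $v$ if
it affects $v$ or $\pre(a)[v]\neq\und$. It \emph{requires} $v$ if it affects $v$
or $\pre(a)[v]\notin\{\und,I[v]\}$. An \emph{$E$-action} is an action that affects
exactly the variables in $E$; we assume $E\ne\emptyset$. An instance is
\emph{unary} if every action affects one variable. The \emph{causal graph} has
vertex set $V$, with an arc $(u,v)$ for $u\ne v$ whenever some action mentions $u$
and affects $v$.

Throughout, $d\ge2$ is a fixed integer and $\C$ is a class of digraphs closed
under isomorphism and under deleting vertices and arcs.

\begin{quote}
$(\C,d)$-\CBP\\
\emph{Instance:} An instance $\inst$ with $|D|\le d$ whose causal graph is
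promised to be in $\C$, and a positive integer $k$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Does $\inst$ have a plan of cost at most $k$?
\end{quote}

\paragraph{Fork width.}
A \emph{fork} between $x$ and $y$ is a path of the form
$x\leftarrow\dots\leftarrow z\rightarrow\dots\rightarrow y$ with
$z\notin\{x,y\}$. Its \emph{legs} are the two directed paths from $z$, and its
length is its number of arcs. Paths are \emph{independent} if no two of them share
an inner vertex. An undirected graph $H$ is a \emph{fork graph} of $\C$ if there
is an $r$ with the following property: for every $n$, some $\Gamma\in\C$ with
$V(H)\subseteq V(\Gamma)$ has $n$ independent forks of length at most $r$ between
the ends of each edge of $H$. The \emph{fork width} of $\C$ is the supremum of the
treewidths of its fork graphs.

\paragraph{Load.}
Let $F$ be a digraph and $\emptyset\ne E\subseteq V(F)$. The pair $(F,E)$ is
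\emph{open} in $\C$ if, for every $n$, we obtain a member of $\C$ by adding to $F$
a set of $n$ new vertices, each with an arc to every vertex of $E$. An instance is
\emph{on $F$} if it has domain size at most $d$ and its causal graph is a spanning
subgraph of $F$. The \emph{load} of $(F,E)$ is the largest $M$ such that, in some
solvable instance on $F$, every cheapest plan contains at least $M$ distinct
$E$-actions. The \emph{load} of $\C$ (for domain size $d$) is the supremum of the
loads of its open pairs, or $0$ if there are none.

The load of a pair is computable. Apart from the costs there are finitely many
instances on $F$, a cheapest plan repeats no state, and comparisons between the
costs of plans are linear inequalities.

\paragraph{Special graphs.}
The \emph{broom} $B_{p,n}$ consists of a directed path $v_1\to\dots\to v_p$ and
$n$ further vertices with arcs to $v_1$. A \emph{two-way star} has arcs in both
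directions between a center and each of its leaves. A \emph{polyforest} is an
orientation of a forest.

\section{Hardness Results}\label{sec:hard}

The first reduction uses the grid encoding of cliques known from constraint
satisfaction~\cite{Grohe}. The bound on the plan length forces the two ends of an
edge to use the same fork.

\begin{theorem}\label{thm:fork}
If $\C$ has infinite fork width, then $(\C,d)$-\CBP\ is \Wone-hard, even for unary
two-valued instances with unit costs.
\end{theorem}

\begin{proof}
Fix $q$. Subgraphs of fork graphs are fork graphs. By Proposition~\ref{pro:grid},
there is therefore a fork graph $H$ that consists of disjoint trees $T_{ij}$,
$1\le i,j\le q$, and one edge between any two trees that are adjacent in the grid.

We first fix the lengths of the forks. Given $n$, take a member of $\C$ with
sufficiently many independent forks for each edge of $H$. Many forks of each edge
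have the same pair of leg lengths. Among these we can greedily select $n$ for each
edge, so that no inner vertex lies in $V(H)$ or on two selected forks. There are
finitely many choices of leg lengths, so one choice works for all $n$. Let
$H_n\in\C$ be the resulting digraph, and let $\ell_e$ be the length of the forks
of the edge $e$.

Consider an instance of \textsc{Multicolored Clique} with parameter $q$. An
\emph{option} for a vertex $x$ of $T_{ij}$ is a pair $(u,v)\in V_i\times V_j$,
where $u=v$ if $i=j$, and $u$ is adjacent to $v$ otherwise. The option gives each
edge at $x$ a \emph{label}: an edge of $T_{ij}$ gets $(u,v)$, an edge to
$T_{i,j\pm1}$ gets $u$, and an edge to $T_{i\pm1,j}$ gets $v$. Suppose options are
chosen so that each edge gets the same label from both ends. Then each row agrees
on $u$, each column agrees on $v$, and the diagonal identifies these choices.
Hence such options exist exactly when there is a multicolored clique.

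Let $n$ be the number of possible labels, and index the forks of each edge in
$H_n$ by the labels. The variables are the vertices of $H_n$, all initially $0$.
Each inner vertex of a fork has an action that sets it to $1$, with the
precondition that its in-neighbor, if it has one, is $1$. For each $x\in V(H)$ and
each option for $x$ there is an action that sets $x$ to $1$. Its precondition
says that, for each edge $e$ at $x$, the in-neighbor of $x$ on the fork of $e$
with the corresponding label is $1$. The goal is that all of $V(H)$ is $1$, and
\[
k=|V(H)|+\sum_{e\in E(H)}(\ell_e-1).
\]
The causal graph is a subgraph of $H_n$. A plan uses an option at each vertex of
$H$. It sets at least $\ell_e-1$ inner vertices on the forks of $e$, and at least
$\ell_e$ if the two ends give $e$ different labels. Conversely, options that agree
on all edges give a plan of length $k$. So there is a plan of length at most $k$
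exactly when there is a multicolored clique. The number $k$ depends only on $q$,
and the degree of the polynomial running time is independent of $q$.
\end{proof}

The second reduction places the tables one after another in time. We say that a
solvable instance on $F$ \emph{forces $M$ actions} on $E$ if all its plans,
cheapest or not, contain at least $M$ distinct $E$-actions.

\begin{theorem}\label{thm:load}
If $\C$ has infinite load, then $(\C,d)$-\CBP\ is \Wone-hard. If for every $M$
there are an open pair $(F,E)$ and a unary two-valued instance on $F$ that forces
$M$ actions on $E$, then hardness holds for unary two-valued instances with unit
costs.
\end{theorem}

\begin{proof}
Fix $q$. Take an open pair $(F,E)$ and a solvable instance $\inst$ on $F$ whose
cheapest plans all contain at least $\binom q2$ distinct $E$-actions. We may
assume $0,1\in D$. A \emph{block} of a plan is a maximal run of equal actions in
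its subsequence of $E$-actions. Let $\omega$ be a cheapest plan with as few blocks
as possible, let $\gamma$ be its cost, and let $a_1,\dots,a_p$ be the actions of
its blocks. Then $p\ge\binom q2$. Assign a different index in $\{1,\dots,p\}$ to
each two-element subset of $\{1,\dots,q\}$.

Given an instance of \textsc{Multicolored Clique}, add to $\inst$ the variables
$c_1,\dots,c_p$ and a variable $x_v$ for each vertex $v$. Each new variable is
initially $0$ and has a single action, of cost $1$ and without preconditions, that
sets it to $1$. Remove all $E$-actions. For each $i$, let $a_i'$ be $a_i$ with the
additional precondition
\begin{equation}\label{eq:clock}
c_1=\dots=c_i=1,\qquad c_{i+1}=\dots=c_p=0 .
\end{equation}
If $i$ is not assigned to a subset, insert $a_i'$. If $i$ is assigned to
$\{j,j'\}$, insert a copy of $a_i'$ for each edge $uv$ between $V_j$ and $V_{j'}$.
This copy has the further precondition that $x_u=x_v=1$ and that $x_{v'}=0$ for
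all other $v'\in V_j\cup V_{j'}$. Multiply the costs of all actions derived from
$\inst$ by $\lambda=p+q+1$, and let $k=\lambda\gamma+p+q$. The causal graph is in
$\C$ because $(F,E)$ is open.

If there is a multicolored clique, we set its $q$ variables and then follow
$\omega$, setting $c_i$ just before the $i$-th block. This costs $k$.

Conversely, consider a plan of cost at most $k$. Omitting the new variables gives
a plan for $\inst$ of cost less than $\gamma+1$, which is a cheapest plan and so
has at least $p$ blocks. By~\eqref{eq:clock}, the indices $i$ of its $E$-actions
never decrease. Hence all $p$ indices occur, and the plan selects an edge between
any two sets $V_j$ and $V_{j'}$. No $x_v$ returns to $0$, so all selected edges
that meet $V_j$ meet it in the same vertex. These vertices form a clique.

For the second statement, let $\omega$ have the fewest blocks among all plans of
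an instance that forces $\binom q2$ actions. Use unit costs and let $k$ be the
length of $\omega$ plus $p+q$. The same argument applies.
\end{proof}

Two simple families of graphs have infinite load. The use of a directed path to
force many changes goes back to Gim\'enez and Jonsson~\cite{GJ}.

\begin{lemma}\label{lem:broom}
If $\C$ contains all brooms or all two-way stars, then it satisfies the hypothesis
of the second statement of Theorem~\ref{thm:load}. In particular, it has infinite
load.
\end{lemma}

\begin{proof}
All variables below are two-valued and initially $0$.

If $\C$ contains all brooms, then $(B_{p,p},\{v_1\})$ is open. Call the sources
$c_1,\dots,c_p$, and give each an action that sets it to $1$. For $1\le i\le p$,
the action $a_i$ has precondition~\eqref{eq:clock} and sets $v_1$ to $i\bmod2$.
Further actions copy the value of $v_j$ to $v_{j+1}$. The goal is
$v_j=(p-j+1)\bmod2$ for all $j$. A plan is obtained by doing the following for
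$i=1,\dots,p$: set $c_i$, apply $a_i$, and copy along the path as far as
$v_{p-i+1}$. In any plan, $v_j$ changes at least as often as $v_{j+1}$, and the
two numbers have different parity. So $v_1$ changes at least $p$ times, and the
actions that change it have strictly increasing indices.

If $\C$ contains all two-way stars, let $F$ be the one with center $z$ and leaves
$u_1,\dots,u_p$. Then $(F,\{z\})$ is open. The action $a_i$ sets $z$ to $i\bmod2$,
with the precondition that exactly the leaves $u_1,\dots,u_{i-1}$ are $1$. The
only action of $u_i$ sets it to $1$ and has precondition $z=i\bmod2$. The goal is
that all leaves are $1$. Applying $a_i$ and setting $u_i$ for $i=1,\dots,p$ is a
plan. In any plan, the leaves with value $1$ form an initial segment at the start,
at each change of $z$, and at the end. Between two such moments only leaves whose
indices have the same parity are set, so the segment grows by at most one. Hence
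all of $a_1,\dots,a_p$ occur.
\end{proof}

\section{Fixed-Parameter Tractability}\label{sec:fpt}

This section proves the converse of Theorems~\ref{thm:fork} and~\ref{thm:load}.

\begin{theorem}\label{thm:fpt}
If $\C$ has finite fork width and finite load, then $(\C,d)$-\CBP\ is in \nuFPT.
\end{theorem}

We express the search for a plan as a constraint problem and solve it by
repeatedly assigning some unknowns and splitting the others into independent
parts. The number of unknowns on the boundary of a part need not be constant. We
show, however, that after a suitable coloring of the variables, a constant number
of variables and actions determine the values on the boundary up to $f(k)$
possibilities.

\subsection{Thresholds and a normal form for plans}

Let $\C$ have fork width at most $w$ and load at most $M$. By
Lemma~\ref{lem:broom}, $\C$ excludes some broom $B_{h+1,n}$ with $h\ge1$, and
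there is a $b$ such that no vertex in a member of $\C$ is joined in both
directions to more than $b$ vertices. The variables affected by an action are
pairwise joined in both directions. So an action affects at most $b+1$ variables,
and each variable lies in at most $2^b$ sets $E$ for which $E$-actions exist. Put
\[
\mu=2^bM,\qquad \kappa=1+4h(w+1),\qquad m=(b+1)k,\qquad \rho=2m(m^2+2).
\]
The numbers $\mu$ and $\kappa$ are constants. We call a quantity \emph{small} if it
is bounded by a function of $k$.

There is a small $t\ge1$ such that the following hold for every $\Gamma\in\C$ and
every $U\subseteq V(\Gamma)$ with $|U|\le m$.
\begin{itemize}
\item[(T1)] A directed path that starts at a vertex of in-degree at least $t$ has
at most $h$ vertices.
\item[(T2)] If $\emptyset\neq E\subseteq U$ has at least $t$ common in-neighbors,
then $(\Gamma[U],E)$ is open.
\item[(T3)] Join two vertices of $U$ if $\Gamma$ has $t$ independent forks of
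length at most $\rho$ between them. The resulting graph $L(U)$ has treewidth at
most $w$.
\end{itemize}
Indeed, (T1) holds if $t\ge n+h$. Up to isomorphism there are finitely many pairs
$(F,E)$ on at most $m$ vertices that are not open, and finitely many graphs on at
most $m$ vertices of treewidth greater than $w$. By the definitions, each of them
is ruled out by all sufficiently large $t$. The value of $t$ is the only
non-uniform ingredient of the algorithm.

Fix an instance $\inst$ with causal graph $\Gamma\in\C$. A \emph{hub} is a vertex
of in-degree at least $t$. An $E$-action is \emph{broad} if $E$ has at least $t$
common in-neighbors, and \emph{narrow} otherwise. An $E$-action mentions only
variables of $E$ and common in-neighbors of $E$. Hence the number of narrow
actions affecting a given variable is small. Every action that affects a non-hub
is narrow.

Let $\Delta=\{v\in V: G[v]\notin\{\und,I[v]\}\}$. We assume $\Delta\ne\emptyset$,
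since otherwise the empty sequence is a plan.

\begin{lemma}\label{lem:normal}
If $\inst$ has a plan of cost at most $k$, then it has a cheapest plan $\omega$
with the following properties, where $U$ is the set of variables affected by
$\omega$.
\begin{enumerate}
\item Every variable is affected by at most $\mu$ distinct broad actions of
$\omega$.
\item The set $U$ has size at most $m$. It contains $\Delta$ and every variable
required by an action of $\omega$.
\item There is a rooted forest on $U$ with root set $\Delta$ such that, for every
$u\in U\setminus\Delta$, some action of $\omega$ requires $u$ and affects its
parent $p(u)$. In particular, $(u,p(u))$ is an arc of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a cheapest plan, and let $U_0$ be the set of variables it affects. Form an
instance $\inst_0$ on $\Gamma[U_0]$ by restricting $I$, $G$ and the actions of this
plan to $U_0$. Represent each restricted action by one fixed cheapest action of
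the plan with that restriction. Outside $U_0$, the goal and the preconditions of
these actions hold initially. So plans for $\inst_0$ give plans for $\inst$ of the
same cost, and the two optimal costs are equal.

Number the at most $k$ actions of $\inst_0$, and change the cost $c$ of the $i$-th
action to $(k+1)^{k+1}c+(k+1)^i$. The cheapest plans for the new costs are cheapest
for the old costs, so they have length at most $k$. Their new cost, written in
base $k+1$, determines how often each action occurs. Thus they all use the same
actions. By (T2) and the definition of load, they use at most $M$ distinct
$E$-actions for every $E$ with at least $t$ common in-neighbors. Let $\omega$ be
the plan for $\inst$ obtained from one of them. It satisfies (1), and (2) holds for
every plan of length at most $k$.

For (3), start with the set $\Delta$. As long as some action of $\omega$ affects a
variable $v$ of the set and requires a variable $u$ outside it, add $u$ with parent
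$v$. Let $U'\subseteq U$ be the final set. An action of $\omega$ that affects $U'$
affects nothing else, and its preconditions outside $U'$ hold initially. These
actions alone therefore form a plan. Since $\omega$ is cheapest, it contains no
other actions, and $U'=U$.
\end{proof}

When we analyze a yes-instance, $\omega$, $U$ and $p$ always denote the objects of
Lemma~\ref{lem:normal}.

\subsection{Routes and closed sets}

Two vertices may be joined by many forks without being joined by many independent
forks. The following notion identifies a small set of vertices that accounts for
this.

A \emph{type} is a word $\tau={\leftarrow}^i{\rightarrow}^j$ of length
$1\le|\tau|\le\rho$. It is a \emph{fork type} if $i,j\ge1$. A
\emph{$\tau$-path} is a path whose arcs are oriented as $\tau$ prescribes. Put
$t_\ell=t(\rho+2)^{\rho-\ell}$. For $|\tau|=1$, a pair $(x,y)$ is a
\emph{$\tau$-step} if it forms a $\tau$-path. For $|\tau|\ge2$, it is a $\tau$-step
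if there are $t_{|\tau|}$ independent $\tau$-paths from $x$ to $y$.

A \emph{route} consists of distinct vertices $x_0,\dots,x_n$ and types
$\tau_1,\dots,\tau_n$ such that $(x_{i-1},x_i)$ is a $\tau_i$-step for each $i$ and
the concatenation $\tau_1\cdots\tau_n$ is a type. This is the type of the route.
The length of a route or a step is the length of its type. A route is
\emph{reduced} if there are no $i$ and $j\ge i+2$ such that $(x_i,x_j)$ is a
$\tau_{i+1}\cdots\tau_j$-step. Segments of reduced routes are reduced. By
repeatedly replacing a segment with a single step, any route can be turned into a
reduced route with the same ends, the same type, and no new vertices.

\begin{lemma}\label{lem:routes}
The number of reduced routes between two given vertices is small. All reduced
routes can be listed in time $f(k)|V|^{O(1)}$.
\end{lemma}

\begin{proof}
Fix the ends and the types $\tau_1,\dots,\tau_n$, and regard a route as the set of
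pairs $(i,x_i)$. If there are sufficiently many reduced routes, then
Proposition~\ref{pro:sun} gives $\rho^2t_1$ of them that, at each position, either
all agree or all differ. They agree at positions $0$ and $n$, but not everywhere.
So they agree at some positions $i$ and $j\ge i+2$ and differ at every position in
between. Let $\tau=\tau_{i+1}\cdots\tau_j$.

Consider the segments from $x_i$ to $x_j$. Each has at most $\rho$ inner vertices,
and each vertex is an inner vertex of at most $\rho$ of them. We can therefore
select $t_{|\tau|}$ segments with disjoint sets of inner vertices. One at a time,
replace each of their steps of length $\ell\ge2$ by a path of the same type whose
inner vertices are new. This is possible: at most $(\rho+1)t_{|\tau|}$ vertices are
ever in use, and since $\ell<|\tau|$ the step provides
$t_\ell\ge(\rho+2)t_{|\tau|}$ independent paths. Thus $(x_i,x_j)$ is a $\tau$-step,
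a contradiction.

To recognize a $\tau$-step, apply Proposition~\ref{pro:hash} with one color for
each inner position of each of the $t_{|\tau|}$ paths, and search for each path
separately. The reduced routes can then be generated by adding one step at a time.
\end{proof}

As $r$ runs through $2m,4m,\dots,\rho$, the set of pairs in $U^2$ that are steps of
length at most $r$ grows at most $m^2$ times. Hence there is an $r$ with
$2m\le r\le\rho-2m$ such that
\begin{itemize}
\item[(R)] every pair in $U^2$ that is a step of length at most $r+2m$ is also a
step of length at most $r$.
\end{itemize}

The algorithm tries all values of $r$ and all $m'\le m$. It also tries a family of
colorings $V\to\{0,\dots,m'\}$ described below. A vertex is \emph{live} if its color
is not $0$. Colorings are discarded unless the vertices of $\Delta$ are live and
have distinct colors. A \emph{live route} is a reduced route of length at most
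$r+2m$ all of whose vertices are live. A set $Q$ of live vertices is \emph{closed}
if it contains
\begin{itemize}
\item[(C1)] the set $\Delta$,
\item[(C2)] every live in-neighbor of a non-hub in $Q$, and
\item[(C3)] every vertex of a live route whose ends are in $Q$.
\end{itemize}
Every set of live vertices has a least closed superset, its \emph{closure}. By
Lemma~\ref{lem:routes}, closures can be computed in time $f(k)|V|^{O(1)}$.

Let $Z$ consist of $U$, the in-neighbors of the non-hubs in $U$, and the vertices
of all reduced routes between vertices of $U$. The size of $Z$ is small. So
Proposition~\ref{pro:hash} provides a family of colorings one of which, for
$m'=|U|$, maps $U$ bijectively to $\{1,\dots,m'\}$ and maps $Z\setminus U$ to $0$.
This is the method of random separation~\cite{CCC}. \emph{For this coloring, $U$ is
closed.}

\subsection{The algorithm}

A \emph{shape} consists of the following data:
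\begin{itemize}
\item a rooted forest on $\{1,\dots,m'\}$ whose roots are the colors of $\Delta$,
with parent map again denoted by $p$;
\item positive integers $c_1,\dots,c_\ell$ with sum at most $k$;
\item for each $j\in\{1,\dots,\ell\}$, a color $e_j$ and sets of colors $E_j$ and
$P_j$ with $e_j\in E_j\subseteq P_j$;
\item vectors $s_0,\dots,s_\ell\in D^{m'}$ such that $s_j[i]=s_{j-1}[i]$ for
$i\notin E_j$.
\end{itemize}
The number of shapes is small, and the algorithm tries them all. A shape defines a
constraint problem with \emph{unknowns} $x_1,\dots,x_{m'},y_1,\dots,y_\ell$. The
unknown $x_i$ ranges over the vertices of color $i$; if $i$ is a root, its only
value is the vertex of $\Delta$ with that color. The unknown $y_j$ ranges over the
actions. The constraints are as follows.
\begin{itemize}
\item[(K1)] $I[x_i]=s_0[i]$ and $G[x_i]\in\{\und,s_\ell[i]\}$.
\item[(K2)] $y_j$ has cost $c_j$ and requires exactly $|P_j|$ variables.
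\item[(K3)] $(x_i,x_{p(i)})$ is an arc of $\Gamma$, for each non-root $i$.
\item[(K4)] For all $i$ and $j$: $\pre(y_j)[x_i]\in\{\und,s_{j-1}[i]\}$; the value
$\eff(y_j)[x_i]$ is $s_j[i]$ if $i\in E_j$ and $\und$ otherwise; and $y_j$ requires
$x_i$ if and only if $i\in P_j$.
\end{itemize}
In any solution, $y_1,\dots,y_\ell$ is a plan of cost at most $k$. Indeed, by (K2)
and (K4) these actions require no variables other than $x_1,\dots,x_{m'}$. All other
variables keep their initial values, which satisfy the preconditions and the goal,
and the variables $x_i$ run through the states $s_0,\dots,s_\ell$.

We solve the constraint problem by a variant of recursive
conditioning~\cite{Darwiche}. The \emph{anchor} of $x_i$ is $x_{p(i)}$ if $i$ is not
a root, and the anchor of $y_j$ is $x_{e_j}$. A \emph{subproblem} $(R,\beta)$
consists of a set $R$ of unknowns and an assignment $\beta$ to some unknowns outside
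$R$, such that the anchor of every member of $R$ is in $R$ or is assigned. It is
\emph{solvable} if $\beta$ extends to $R$ so as to satisfy all constraints whose
unknowns thereby receive values.

The \emph{candidates} of an unknown in a subproblem are defined from the roots
outwards. An assigned unknown, or the unknown of a root, has its value as its only
candidate. For any other $x_i\in R$, the candidates are the vertices of color $i$
with an arc to a candidate of the anchor. For $y_j\in R$, they are the actions that
affect a candidate of the anchor. By (K3) and (K4), a solution of the subproblem
uses only candidates. Two unknowns, each assigned or in $R$, \emph{interact} if one
is the anchor of the other or if some pair of their candidates violates (K4).

\begin{quote}
\emph{Splitting rule.} Let $\emptyset\ne X\subseteq R$, and let $\beta'$ extend
$\beta$ to $X$ without violating a constraint. In the subproblem
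$(R\setminus X,\beta')$, partition $R\setminus X$ into the connected components $R'$
of the interaction relation. Let $\beta_{R'}$ be the restriction of $\beta'$ to the
unknowns that interact with a member of $R'$. If every $(R',\beta_{R'})$ is
solvable, then $(R,\beta)$ is solvable.
\end{quote}

The rule is sound. The members of $R'$ have the same candidates in $(R',\beta_{R'})$
as in $(R\setminus X,\beta')$. So when the solutions are combined, all constraints
between unknowns that do not interact hold automatically.

We apply the rule only to a restricted family $\B$ of assignments. A \emph{seed}
consists of a set $W$ of at most $5\kappa$ live vertices and, for each $v\in W$, a
set $A_v$ of actions affecting $v$, at most $\mu$ of which are broad. We demand that
the variables required by these actions are live, and that the closure $Q$ of these
variables together with $W$ has at most $m$ elements. For each seed, $\B$ contains
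all partial assignments whose values are vertices of $Q$, members of the sets $A_v$,
or narrow actions affecting a vertex of $Q$. If the instance has size $N$, then
\[
|\B|\le f(k)\,N^{5\kappa(\mu+1)}.
\]
The family $\B$ is closed under restriction.

The algorithm considers the subproblems $(R,\beta)$ with $R\neq\emptyset$ and
$\beta\in\B$ in order of increasing $|R|$. It \emph{marks} $(R,\beta)$ if the
splitting rule applies with some $\beta'\in\B$ and all the resulting subproblems are
marked. It accepts if the subproblem consisting of all unknowns and the empty
assignment is marked. The running time is $f(k)N^{O(\kappa(\mu+1))}$, and only
yes-instances are accepted.

\subsection{Completeness}

Assume now that we have a yes-instance. Take $r$ as in (R) and a coloring for which
$U$ is closed and has one vertex of each nonzero color. Identify each such color
with its vertex in $U$. Take the shape that records the forest of
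Lemma~\ref{lem:normal} and the costs, affected sets, required sets and states of
$\omega$, with arbitrary $e_j\in E_j$. Let $\alpha$ be the solution given by $U$ and
$\omega$.

For $W\subseteq U$, let $Q(W)$ be the closure of $W$ together with all variables
required by the actions of $\omega$ that affect a member of $W$. Then
$Q(W)\subseteq U$. Let
\[
\Sigma(W)=\{x_u:u\in Q(W)\}\ \cup\
\{y_j: e_j\in W\text{, or }e_j\text{ is a non-hub in }Q(W)\}.
\]
Both $Q(W)$ and $\Sigma(W)$ grow with $W$. By Lemma~\ref{lem:normal}(1), the
restriction of $\alpha$ to $\Sigma(W)$ is in $\B$ whenever $|W|\le5\kappa$.

Fix $S\subseteq U$ and write $Q=Q(S)$. We show that $\Sigma(S)$ separates the
constraint problem in the way that $S$ separates $L(U)$. The \emph{base} $o(u)$ of
$u\in U$ is the first vertex of $Q$ on the forest path from $u$ to its root. If
$u\notin Q$, then $o(u)$ is a hub outside $S$; otherwise its predecessor on this path
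would lie in $Q$, by (C2) or by Lemma~\ref{lem:normal}(3). We call $u$ \emph{active}
if $o(u)$ is a hub outside $S$. The \emph{side} of an active vertex $u$ is the
component of $L(U)-S$ that contains $o(u)$. An unknown outside $\Sigma(S)$ is either
$x_u$ with $u\notin Q$, or $y_j$ with $e_j$ active. We give it the side of $u$ or of
$e_j$, respectively.

A vertex $u'$ is a \emph{stand-in} for $u\in U$ if $\Gamma$ has a directed path from
$u'$ to $o(u)$ with the same sequence of colors as the forest path from $u$ to
$o(u)$. In particular, $u$ is a stand-in for itself.

\begin{lemma}\label{lem:side}
Let $u\in U\setminus Q$ and let $v\in U$ be active. Then $u$ and $v$ have the same
side if
\begin{itemize}
\item[(a)] there is an arc from a stand-in $u'$ for $u$ to a stand-in $v'$ for $v$,
or
\item[(b)] $v\notin Q$ and $(u,v)$ is a step of length at most $r+2m$.
\end{itemize}
\end{lemma}

\begin{proof}
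We may assume $o(u)\ne o(v)$, so that the forest paths from $u$ to $o(u)$ and from
$v$ to $o(v)$ are disjoint. In case (b), put $u'=u$ and $v'=v$. In both cases
$(u',v')$ is a step of length at most $r$; in case (b) this follows from (R). Join
the paths
\[
o(u)\leftarrow\dots\leftarrow u'\qquad\text{and}\qquad
v'\rightarrow\dots\rightarrow o(v)
\]
by this step. The result is a route of length at most $r+2m$ on live vertices. Its
type begins with $\leftarrow$ because $u\notin Q$, and it ends with $\rightarrow$ in
both cases. So it is a fork type.

Reduce the route. By (C3), all remaining vertices lie in $Q$. But the inner vertices
have colors of vertices in $U\setminus Q$, and no vertex of $Q$ has such a color.
Hence the reduced route is a single step of a fork type. So $o(u)$ and $o(v)$ are
adjacent in $L(U)$, and neither is in $S$.
\end{proof}

\begin{lemma}\label{lem:interact}
Let $(R,\beta)$ be a subproblem such that $\beta$ is a restriction of $\alpha$ and
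$R\cap\Sigma(S)=\emptyset$. If two unknowns outside $\Sigma(S)$ interact, then they
have the same side.
\end{lemma}

\begin{proof}
Every candidate of $x_u$ is a stand-in for $u$. This is clear if $x_u$ is assigned.
Otherwise $u\notin Q$, so $o(u)=o(p(u))$, and the statement follows by induction along
the forest. Consequently, every candidate of $y_j$ affects a stand-in for $e_j$.

If an unknown and its anchor both lie outside $\Sigma(S)$, then they have the same
side by definition. It remains to consider $x_u$ and $y_j$ with candidates $u'$ and
$a$ that violate (K4), where $u\ne e_j$. If $u\in P_j$, then the $j$-th action of
$\omega$ gives an arc $(u,e_j)$. If $u\notin P_j$, then (K4) can fail only if $a$
mentions $u'$, and this gives an arc from $u'$ to a stand-in for $e_j$. In both cases
Lemma~\ref{lem:side}(a) applies.
\end{proof}

The next lemma shows that, within one side, we can forget the guesses that belong to
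other sides. For $W\subseteq U$ and a side $\sigma$, let $W_\sigma$ be the set of
active vertices of $W$ with side $\sigma$.

\begin{lemma}\label{lem:forget}
Every unknown in $\Sigma(W)\setminus\Sigma(S)$ with side $\sigma$ belongs to
$\Sigma(W_\sigma\cup S)$.
\end{lemma}

\begin{proof}
Let $O_\sigma$ be the set of vertices of $U\setminus Q$ with side $\sigma$, and let
$K_\sigma=Q(W_\sigma\cup S)\supseteq Q$.

A live route with ends in $U$ lies in $U$. Cut it into segments at its vertices in
$Q$. A segment with both ends in $Q$ lies in $Q$ by (C3). By
Lemma~\ref{lem:side}(b), every other segment has the following property:
\begin{itemize}
\item[($*$)] For some side $\sigma$, it lies in $Q\cup O_\sigma$ and contains an end
of the route that is in $O_\sigma$. Each of its two ends is in $Q$ or is an end of the
route.
\end{itemize}
It follows that $Q\cup O_\sigma$ satisfies (C3). By Lemma~\ref{lem:side}(a), this set
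also contains all in-neighbors in $U$ of the active vertices with side $\sigma$. Hence
it is closed, and it contains all variables required by the actions of $\omega$ that
affect $W_\sigma$. Therefore $K_\sigma\subseteq Q\cup O_\sigma$.

Let $K=Q\cup\bigcup_\sigma K_\sigma$. We have just shown that
$K\cap O_\sigma\subseteq K_\sigma$. If a live route has its ends in $K$, then each
segment as in ($*$) has both ends in one set $K_\sigma$, and so lies in $K_\sigma$.
Thus $K$ is closed. A vertex of $W$ that is not active is in $S$ or is a non-hub in
$Q$. In either case $Q$ contains all variables required by the actions of $\omega$
that affect it. Hence $Q(W)\subseteq K$, and
\[
Q(W)\cap O_\sigma\subseteq K_\sigma .
\]
This proves the lemma for the unknowns $x_u$. If $y_j\in\Sigma(W)\setminus\Sigma(S)$
has side $\sigma$, then $e_j$ is in $W_\sigma$ or is a non-hub in $Q(W)\cap O_\sigma$.
In both cases $y_j\in\Sigma(W_\sigma\cup S)$.
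\end{proof}

Finally we need a set $S$ whose sides are balanced. One application of
Proposition~\ref{pro:sep} is not enough, since enlarging $S$ changes the bases.

\begin{lemma}\label{lem:balance}
For every $W\subseteq U$ and $v_0\in U$ there is a set $S\subseteq U$ with $v_0\in S$
and $|S|\le\kappa$ such that $|W_\sigma|\le\frac34|W|$ for every side $\sigma$ of $S$.
\end{lemma}

\begin{proof}
Start with $S=\{v_0\}$, which suffices if $W=\emptyset$. In each round, give every
vertex of $U$ as its weight the number of vertices of $W$ whose base it currently is.
By (T3) and Proposition~\ref{pro:sep}, there is a set $T$ of at most $w+1$ vertices
such that each component of $L(U)-T$ has weight at most $|W|/2$. Add $T$ to $S$. If
this changes the base of at most $|W|/4$ vertices of $W$, stop. Each new side is
contained in a component of $L(U)-T$, so then $|W_\sigma|\le|W|/2+|W|/4$.

The base of a vertex $v$ can only move towards $v$ along the forest path, and it is a
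hub unless it equals $v$. By (T1), this path contains at most $h$ hubs. So there are
at most $h|W|$ changes in total, and the process stops within $4h$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
The recursion below follows the construction of tree decompositions from balanced
separators~\cite{RS13}. We show by induction on $|R|$ that a subproblem $(R,\beta)$
with $R\ne\emptyset$ is marked whenever $\beta$ is the restriction of $\alpha$ to a
subset of $\Sigma(W)$, for some $W\subseteq U$ with $|W|\le4\kappa$.

Choose $v_0$ such that $\Sigma(\{v_0\})$ meets $R$: take $u$ for some $x_u\in R$, or
$e_j$ for some $y_j\in R$. Let $S$ be given by Lemma~\ref{lem:balance}, let
$X=R\cap\Sigma(S)\ne\emptyset$, and let $\beta'$ extend $\beta$ to $X$ according to
$\alpha$. The assignment $\beta'$ violates no constraint. Its domain lies in
$\Sigma(W\cup S)$ and $|W\cup S|\le5\kappa$, so $\beta'\in\B$.

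Consider a component $R'$ produced by the splitting rule. By
Lemma~\ref{lem:interact}, applied to $(R\setminus X,\beta')$, all its members have the
same side $\sigma$. By the same lemma, an assigned unknown that interacts with a member
of $R'$ either is in $\Sigma(S)$, or is in $\Sigma(W)\setminus\Sigma(S)$ and has side
$\sigma$. By Lemma~\ref{lem:forget}, the domain of $\beta_{R'}$ is therefore contained
in $\Sigma(W_\sigma\cup S)$. Since
\[
|W_\sigma\cup S|\le\tfrac34\cdot4\kappa+\kappa=4\kappa ,
\]
the subproblem $(R',\beta_{R'})$ is marked by induction. Hence $(R,\beta)$ is marked.
Taking $W=\emptyset$ and letting $R$ consist of all unknowns shows that the algorithm
accepts.
\end{proof}

\section{Summary of Results}\label{sec:sum}

Theorems~\ref{thm:fork}, \ref{thm:load} and~\ref{thm:fpt} together give the
classification.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\C$ be a subgraph-closed class of digraphs. If $\C$ has finite
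fork width and finite load for domain size $d$, then $(\C,d)$-\CBP\ is in \nuFPT.
Otherwise it is \Wone-hard under non-uniform reductions.
\end{theorem}

If a threshold $t$ satisfying (T1)--(T3) can be computed from $k$, then the algorithm
is uniform and the problem is fixed-parameter tractable in the ordinary sense.

For two large families of classes we can eliminate both the load and the costs from the
statement.

\begin{theorem}\label{thm:explicit}
Let $d\ge2$ and let $\C$ be subgraph-closed. Suppose that $\C$ consists of polyforests,
or that the out-degrees of the non-source vertices in its members are bounded. If $\C$
has finite fork width and excludes some broom, then $(\C,d)$-\CBP\ is in \nuFPT.
Otherwise it is \Wone-hard under non-uniform reductions, even for unary two-valued
instances with unit costs.
\end{theorem}

\begin{proof}
Hardness follows from Theorems~\ref{thm:fork} and~\ref{thm:load} and
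Lemma~\ref{lem:broom}. It remains to bound the load when some $B_{h+1,n}$ is excluded.
Let $(F,E)$ be open and let $v\in E$. Then every directed path from $v$ in $F$ has at
most $h$ vertices. Consider a cheapest plan for an instance on $F$. We bound the number
of its actions that affect $v$, counted with repetitions.

Suppose first that non-sources have out-degree at most $\delta$. Since $(F,E)$ is open,
this bound also applies to $v$. The set $Y$ of vertices reachable from $v$ therefore has
size at most $(\delta+1)^h$. An action that affects $Y$ affects nothing else, and no
other action mentions $Y$. If the state of $Y$ is the same at two moments, we can thus
delete all actions between them that affect $Y$. So fewer than $d^{|Y|}$ actions of the
plan affect $Y$.

Now let $F$ be a polyforest, so that the instance is unary. Let $u$ be a variable each of
whose out-neighbors is affected at most $\varphi$ times. We claim that $u$ is affected
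fewer than $d(d+1)^\varphi$ times. Starting from the sinks, $h$ applications of this
claim give the required bound.

Write the successive values of $u$ as a word, with one letter for the initial value and
one for each action that affects $u$. For each nonempty prefix, consider its set of
subsequences of length at most $\varphi$. These sets form a chain with at most
$(d+1)^\varphi$ distinct members. If the claim fails, two prefixes have the same set and
the same last letter. Delete the actions affecting $u$ between the ends of these
prefixes. The shortened word has the same subsequences of length at most $\varphi$ as the
original one. For each out-neighbor $u'$ of $u$, the component of $F-u$ containing $u'$ is
joined to the rest only by the arc $(u,u')$. The actions affecting $u'$ read at most
$\varphi$ letters of the word. We can therefore reschedule the actions of this component,
in their original order, so that they read the same values from the shortened word. This
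gives a cheaper plan, a contradiction.
\end{proof}

The entries of Table~\ref{tab} follow. Every fork graph is a topological minor of the
underlying undirected graph of a member of $\C$, so the fork width is at most the
treewidth. If the underlying graphs are forests, then there are no two independent forks
with the same ends, and the fork width is $0$. Two-layer digraphs exclude $B_{2,1}$, and
their non-sources have out-degree $0$. Replacing each edge of a grid by many forks of
length two gives a planar two-layer digraph, so these digraphs have infinite fork width.
In the first row, only the $c$ exceptional sinks can have large in-degree. A fork graph
then has at most $c$ vertices that are not isolated, and a cheapest plan affects a sink
fewer than $d$ times. For $c\ge2$ this class contains an orientation of a subdivision of
every clique.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} is a structural counterpart of the syntactical classification
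in~\cite{BJOS}. It also shows that the direction of the causal graph matters for short
plans. Brooms are hard, whereas the subgraphs of reversed brooms have in-degree at most
one and are tractable. No measure of the underlying undirected graph can therefore
describe the boundary, unless $\Wone\subseteq\nuFPT$.

Two questions about the load remain open. We have no description of finite load by
excluded subgraphs outside the families of Theorem~\ref{thm:explicit}; two-way stars show
that brooms are not the only obstruction. We also do not know whether infinite load always
implies hardness for unit costs. In Theorem~\ref{thm:load}, the costs prevent a plan from
saving actions on the added variables by taking a longer way through the original
instance. A positive answer would extend Theorem~\ref{thm:main} to the parameter plan
length for every subgraph-closed class.

It would also be interesting to combine structural and syntactical restrictions. The
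instances of Theorem~\ref{thm:fork} are delete-free, while those of Lemma~\ref{lem:broom}
are not. Our algorithm uses the exclusion of a broom in Lemma~\ref{lem:balance}, so it
does not settle whether fork width alone determines the complexity of unary delete-free
planning.

\begin{thebibliography}{99}

\bibitem{AB} M.~Aghighi and C.~B\"ackstr\"om.
Cost-optimal and net-benefit planning: a parameterised complexity view.
In \emph{Proc.\ IJCAI}, 2015.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding. \emph{J.\ ACM}, 42(4):844--856, 1995.

\bibitem{BJ} C.~B\"ackstr\"om and P.~Jonsson.
A refined view of causal graphs and component sizes: SP-closed graph classes and beyond.
\emph{J.\ Artif.\ Intell.\ Res.}, 47:575--611, 2013.

\bibitem{BJO18} C.~B\"ackstr\"om, P.~Jonsson, and S.~Ordyniak.
Novel structural parameters for acyclic planning using tree embeddings.
In \emph{Proc.\ IJCAI}, 2018.

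\bibitem{BJO19} C.~B\"ackstr\"om, P.~Jonsson, and S.~Ordyniak.
A refined understanding of cost-optimal planning with polytree causal graphs.
In \emph{Proc.\ IJCAI}, 2019.

\bibitem{BJOS} C.~B\"ackstr\"om, P.~Jonsson, S.~Ordyniak, and S.~Szeider.
A complete parameterized complexity analysis of bounded planning.
arXiv:1310.7828, 2013.

\bibitem{BD} R.~I. Brafman and C.~Domshlak.
Factored planning: how, when, and when not. In \emph{Proc.\ AAAI}, 2006.

\bibitem{Bylander} T.~Bylander.
The computational complexity of propositional STRIPS planning.
\emph{Artif.\ Intell.}, 69(1--2):165--204, 1994.

\bibitem{CCC} L.~Cai, S.~M. Chan, and S.~O. Chan.
Random separation: a new method for solving fixed-cardinality optimization problems.
In \emph{Proc.\ IWPEC}, 2006.

\bibitem{CG} H.~Chen and O.~Gim\'enez.
Causal graphs and structurally restricted planning.
\emph{J.\ Comput.\ Syst.\ Sci.}, 76(7):579--592, 2010.

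\bibitem{Darwiche} A.~Darwiche.
Recursive conditioning. \emph{Artif.\ Intell.}, 126(1--2):5--41, 2001.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{J.\ London Math.\ Soc.}, 35:85--90, 1960.

\bibitem{FG} J.~Flum and M.~Grohe.
\emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{GJ} O.~Gim\'enez and A.~Jonsson.
The complexity of planning problems with simple causal graphs.
\emph{J.\ Artif.\ Intell.\ Res.}, 31:319--351, 2008.

\bibitem{Grohe} M.~Grohe.
The complexity of homomorphism and constraint satisfaction problems seen from the other side.
\emph{J.\ ACM}, 54(1), 2007.

\bibitem{KOP} M.~Kronegger, S.~Ordyniak, and A.~Pfandler.
Backdoors to planning. In \emph{Proc.\ AAAI}, 2014.

\bibitem{KPP} M.~Kronegger, A.~Pfandler, and R.~Pichler.
Parameterized complexity of optimal planning: a detailed map.
In \emph{Proc.\ IJCAI}, pages 954--961, 2013.

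\bibitem{Pietrzak} K.~Pietrzak.
On the parameterized complexity of the fixed alphabet shortest common supersequence and
longest common subsequence problems.
\emph{J.\ Comput.\ Syst.\ Sci.}, 67(4):757--771, 2003.

\bibitem{RS2} N.~Robertson and P.~D. Seymour.
Graph minors II. Algorithmic aspects of tree-width.
\emph{J.\ Algorithms}, 7(3):309--322, 1986.

\bibitem{RS5} N.~Robertson and P.~D. Seymour.
Graph minors V. Excluding a planar graph.
\emph{J.\ Combin.\ Theory Ser.\ B}, 41(1):92--114, 1986.

\bibitem{RS13} N.~Robertson and P.~D. Seymour.
Graph minors XIII. The disjoint paths problem.
\emph{J.\ Combin.\ Theory Ser.\ B}, 63(1):65--110, 1995.

\end{thebibliography}
\end{document}
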